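# Stochastic Pumping as Optimal Control: Hardy-Space Vorticity and the Cost of a Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium Langevin system can be made to circulate by a single-valued potential that varies in time. We study the least quadratic cost-of-control of such a pump, for potentials prescribed in advance. On a closed oriented manifold of dimension at least two, a divergence-free mean current can be sustained at a finite cost rate exactly when its vorticity lies in the Hardy space $\mathcal H^1$. We determine this rate at all amplitudes, up to constants that depend on the system. It is linear in a weak current, whereas unrestricted control has a quadratic cost. On the circle, around a hole of a planar domain, and along an integer homology class of a closed oriented surface, each pumped turn costs at least $\pi$ nats of relative entropy, for every smooth energy landscape and diffusion tensor. The constant is sharp, and no universal constant exists in dimension three. We solve the problem exactly for all fluxes on the uniform circle and for small fluxes on uniform flat tori.

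---

Stochastic Optimal Control (SOC) of a Langevin particle can be posed as a variational problem over its density and current, as shown by Chernyak, Chertkov, Bierkens and Kappen [1,2]. If every force is allowed, the cheapest way to sustain a current is stationary, and a weak current has a quadratic price. The force that does this is non-conservative. A controller, however, often has only a single-valued potential at its disposal, and no static potential makes an equilibrium system circulate. The potential has to move, and the system becomes a stochastic pump [3–5].

This Letter develops the density and current formulation for pumps. We obtain (i) a characterization of the currents that can be pumped at finite cost, with two-sided bounds on that cost, (ii) a sharp universal price per turn in one and two dimensions, and (iii) exact optima in flat geometries. The closest earlier results concern existence or dissipation. Pumps can mimic steady states of finite Markov chains [6] and of one-dimensional diffusions [7]. Conservative and non-conservative driving have been compared on networks [8], and periodic protocols have been optimized numerically [9]. To our knowledge the least cost-of-control of a pump has not been determined before.

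Let $\mathcal M$ be a closed, connected, oriented $n$-dimensional manifold with smooth metric $g$ and smooth equilibrium probability measure $d\mu=e^{-U}d\mathrm{vol}$. The dynamics and its cost are

$$\dot\eta=-\kappa\nabla U+u+\xi,\qquad u=\nabla\varphi(t,\eta),\qquad K=\frac1{4\kappa}\,\mathbb E\int_0^T|u|^2dt. \tag{1}$$

The noise $\xi$ has generator $\kappa\Delta_g$. The *protocol* $\varphi$ is a smooth deterministic function of time and position. By Girsanov's formula, $K$ is the relative entropy of the controlled path law with respect to the uncontrolled one. The cost-of-control of [1], with equal control and noise metrics, is $2\kappa K$. We choose the unit of time so that $\kappa=1$.

Densities, integrals, divergences and the Laplacian $\Delta=\operatorname{div}\nabla$ are taken relative to $\mu$. We identify vector fields with one-forms and write

$$\langle A,X\rangle=\int A\cdot X,\qquad |v|_\rho^2=\int\rho|v|^2,\qquad I(\rho)=|\nabla\log\rho|_\rho^2 .$$

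The Fokker–Planck equation reads

$$\partial_t\rho+\operatorname{div}(\rho\nabla S)=0,\qquad S=\varphi-\log\rho. \tag{2}$$

Conversely, any smooth path of positive probability densities determines $\nabla S$ through (2), and hence a protocol. A closed path is called a *cycle*. The pumped current $Q=\int_0^T\rho\nabla S\,dt$ does not depend on the speed at which the path is traversed.

Set $\Sigma=\int_0^T|\nabla S|_\rho^2dt$, which is the entropy production, and $\mathcal F=\int_0^TI(\rho)\,dt$. Expanding the square in (1) gives the known decomposition [10]

$$K=\tfrac14(\Sigma+\mathcal F)+\tfrac12\Big[\int\rho\log\rho\Big]_0^T. \tag{3}$$

The last term vanishes for a cycle. It is nonnegative if the system starts in equilibrium.

Define $\mathcal K(J)$ as the infimum of $\liminf_{T\to\infty}K/T$ over protocols started in equilibrium for which $Q/T\to J$ as distributions. Such a $J$ is necessarily divergence-free. Define $\mathcal K(\bar\rho,J)$ by requiring in addition that $T^{-1}\int_0^T\rho\,dt\to\bar\rho$.

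The answer involves the local Hardy space $\mathcal H^1$. Fix a radial probability density $\beta$ on $\mathbb R^n$, supported in $|x|\le5$, constant and positive on $|x|\le4$, with $\sqrt\beta$ smooth. Put $\beta_r=r^{-n}\beta(\cdot/r)$. The norm is $\|\sup_{r<1}|\beta_r*f|\|_1$, transferred to forms on $\mathcal M$ by a finite atlas and a partition of unity. We use three published facts.

- **(H1)** This norm dominates the $L^1$ norm. Changes of coordinates and pseudodifferential operators of order zero are bounded in it [11].
- **(H2)** In a chart, a mean-zero function $f$ supported in a ball $B$ has norm at most $C|B|^{1/2}\|f\|_2$. Every mean-zero $f\in\mathcal H^1$ supported in a coordinate ball is a sum $\sum c_k\alpha_k$ on $\mathbb R^n$ with $\sum|c_k|\le C\|f\|_{\mathcal H^1}$. Each $\alpha_k$ has mean zero, is supported in a ball $B_k$, and is bounded by $|B_k|^{-1}$ [11,12].
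- **(H3)** $\|df_1\wedge df_2\|_{\mathcal H^1}\le C\|df_1\|_2\|df_2\|_2$. This is the theorem of Coifman, Lions, Meyer and Semmes [13], localized with cutoffs and the Poincaré inequality.

Throughout, $C$ depends only on $(\mathcal M,g,\mu)$. For $\lambda\ge1$ write

$$[X]_\lambda=\|dX\|_{\mathcal H^1}+\lambda\|X\|_1 .$$

**Theorem 1.** *Let $n\ge2$ and let $J$ be a divergence-free distribution. Then $\mathcal K(J)<\infty$ if and only if $dJ\in\mathcal H^1$. In that case $J\in L^1$ and*

$$C^{-1}\big([J]_1+\|J\|_1^2\big)\le\mathcal K(J)\le C\big([J]_1+\|J\|_1^2\big). \tag{4}$$

*If $n=2$, the same criterion holds when a smooth positive mean density $\bar\rho$ is also prescribed, and*

$$\mathcal K(\bar\rho,J)\le\tfrac12I(\bar\rho)+C\big([J]_1+[J]_1^2/\min\bar\rho\big). \tag{5}$$

*Proof of the lower bound.* Since $S$ is single-valued, Madelung's wave function $\Psi=\sqrt\rho\,e^{i\theta S}$, familiar from stochastic mechanics [14], is defined for every $\theta>0$. It satisfies

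$$\operatorname{Im}\bar\Psi\,d\Psi=\theta\rho\,dS,\qquad \|d\Psi\|_2^2=\tfrac14I(\rho)+\theta^2|\nabla S|_\rho^2. \tag{6}$$

The exterior derivative of the first expression is $2\,d\operatorname{Re}\Psi\wedge d\operatorname{Im}\Psi$. Apply (H3) and optimize over $\theta$. For every smooth $S$ and every smooth probability density $\rho>0$ we obtain

$$\|d(\rho\,dS)\|_{\mathcal H^1}\le C\sqrt{I(\rho)}\,|\nabla S|_\rho,\qquad \|\rho\nabla S\|_1\le|\nabla S|_\rho. \tag{7}$$

With (3), this gives $\|dQ\|_{\mathcal H^1}\le CK$ and $\|Q\|_1^2\le4TK$.

Now let $\omega$ be harmonic, that is, closed and divergence-free. Subtracting a constant from $\Psi$ does not change $\langle\omega,\operatorname{Im}\bar\Psi\,d\Psi\rangle$. The Poincaré inequality and (6), with $\theta=1/2$, therefore give $|\langle\omega,Q\rangle|\le C\|\omega\|_\infty K$.

These estimates pass to the limit $J$. For the Hardy norm this follows from Fatou's lemma. By Hodge theory, $J$ is its harmonic part plus an operator of order $-1$ applied to $dJ$. Such an operator is bounded on $L^1$, so $\|J\|_1\le C\mathcal K(J)$. This proves necessity and the left half of (4). ∎

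For the converse, it is known that sums of Jacobians span the Hardy space [13]. That does not suffice here, because $\rho$ and $S$ cannot be chosen independently: they must solve (2) around a closed path. We prove the following dynamical statement.

**Proposition.** *There are constants $\lambda_0$ and $C$ with the following property. Let $A$ be a smooth one-form and let $\lambda\ge\lambda_0$. Suppose that every cycle satisfies*

$$\langle A,Q\rangle\le\int\big(I(\rho)+\lambda^2+\|\rho\|_\infty^{2/n}\big)^{1/2}|\nabla S|_\rho\,dt. \tag{8}$$

*Then $|\langle A,J\rangle|\le C[J]_\lambda$ for every divergence-free $J$.*

*Proof.* Let $N$ be the best constant in the conclusion. It is finite because $A$ is bounded. By the Hahn–Banach theorem, $\langle A,\cdot\rangle$ extends from divergence-free fields to a functional $\ell$ on all fields of finite norm, with $|\ell(X)|\le N[X]_\lambda$. We shall show that $N\le C+N/2$.

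Fix finitely many coordinate balls $B$ whose concentric halves cover $\mathcal M$ and whose charts extend to $2B$. For large $\lambda_0$, all local constructions below stay inside these charts. By reparametrization, (8) also holds for piecewise smooth cycles.

*Step 1: nearly rigid motions.* Let $r\le1/\lambda$. Consider a loop of smooth probability densities $\rho_t\ge0$, each supported within distance $Cr$ of a point $y_t\in B$, such that

$$\rho\le Cr^{-n},\qquad I(\rho)\le Cr^{-2},\qquad\partial_t\rho+\operatorname{div}(\rho v)=0 .$$

Here $v$ is smooth but need not be a gradient. We claim that, for any vectors $e_t$ that are constant in the chart,

$$\ell\Big(\int\rho\,e\,dt\Big)\le\frac Cr\int\Big(|v|_\rho+N|v-e|_\rho+Nr|e|\Big)dt. \tag{9}$$

Let $F_t$ be the linear function $x\mapsto g_{y_t}(e_t,x)$, cut off far from the support of $\rho_t$. On that support, $w=e-\nabla F$ satisfies $|w|\le Cr|e|$ and $|\nabla w|\le C|e|$. Also $\|\nabla\rho\|_2^2\le\|\rho\|_\infty I(\rho)\le Cr^{-n-2}$. The components of $d(\rho w)$ thus have mean zero and $L^2$ norm at most $Cr^{-n/2}|e|$. By (H2), $[\rho w]_\lambda\le C|e|$.

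It remains to estimate $\ell(\int\rho\nabla F\,dt)$. Replace $\rho$ by $\rho'=(1-\epsilon)\rho+\epsilon$ and $v$ by $v'=(1-\epsilon)\rho v/\rho'$. The loop $\rho'$ is a cycle, and its field $\nabla S$ is the orthogonal projection of $v'$ onto gradients in $L^2(\rho')$. Hence

$$|\nabla S|_{\rho'}\le|v'|_{\rho'},\qquad|\nabla(F-S)|_{\rho'}\le|v'-\nabla F|_{\rho'} .$$

Write $\rho'\nabla F=\rho'\nabla S+\rho'\nabla(F-S)$. Bound the time integral of the first term by (8), and the second term by (7) and the norm of $\ell$. By convexity, $I(\rho')\le I(\rho)$, $|v'|_{\rho'}\le|v|_\rho$, and

$$|v'-\nabla F|_{\rho'}^2\le|v-\nabla F|_\rho^2+\epsilon\|\nabla F\|_2^2 .$$

Letting $\epsilon\to0$ proves (9).

In Steps 2–4 we write densities and currents relative to Lebesgue measure in the chart. The divergence is then Euclidean, and $\langle A,X\rangle=\int A_iX^i\,dx$.

*Step 2: smoothed currents.* Move the bump $\beta_r(x-y_t)$ around a closed curve in $B$, with $v=e=\dot y$. The total current is divergence-free, so (9) gives

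$$\oint\beta_r*A\le c\cdot\text{length},\qquad c=C(r^{-1}+N).$$

Let $f(x)$ be the infimum of $c\cdot\text{length}-\int\beta_r*A$ over paths in $B$ from a fixed point to $x$. This function is finite and Lipschitz, and $|df+\beta_r*A|\le c$ almost everywhere. Consequently

$$|\langle A,\beta_r*X\rangle|\le C(r^{-1}+N)\|X\|_1 \tag{10}$$

for smooth divergence-free $X$ compactly supported in $B$. Mollification extends this to integrable $X$.

*Step 3: eddies.* An *eddy of radius $r$* is a field $a=(\partial_j\psi)\mathbf e_i-(\partial_i\psi)\mathbf e_j$, where $\psi$ is supported in a ball $B(y,r)$ and $\|\nabla^2\psi\|_{2n}\le r^{1/2-n}$. By the Poincaré and Morrey inequalities,

$$\|a\|_1\le Cr,\qquad\|\nabla a\|_2\le Cr^{-n/2},\qquad|a(x)-a(x')|\le Cr^{1/2-n}|x-x'|^{1/2}.$$

We claim that every eddy in $B$ of radius $r\le1/\lambda$ satisfies, for all sufficiently small $\delta>0$,

$$|\langle A,a\rangle|\le C\big(\delta^{-1}+N(\sqrt\delta+\lambda^{-1})\big). \tag{11}$$

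By approximation we may take $a$ smooth. Split it as $a=\beta_{\delta r}*a+b$. By (10), the first part contributes at most $C(\delta^{-1}+Nr)$. The remainder $b$ is divergence-free and supported in $B(y,2r)$, with

$$\|b\|_\infty\le C\sqrt\delta\,r^{1-n},\qquad\|\nabla b\|_2\le Cr^{-n/2}.$$

We pump $b$ one component at a time. The component is imprinted on the density, the surrounding bump is shifted, the imprint is erased, and the bump is shifted back. Explicitly, let $(s,\tau)$ run around the boundary of the unit square, with $s$ increasing on the side $\tau=1$, and put

$$p_{s,\tau}(x)=\beta_r(x-y-sr\mathbf e_i)+\tau\,b^i(x)/r .$$

Since $b^i=\operatorname{div}\big((x^i-y^i)b\big)$, the mass is one. The first term is constant on the support of $b$, and for small $\delta$ it is at least twice the modulus of the second. Thus $p$ satisfies the bounds of Step 1.

On the sides where $s$ varies, take $e=\pm r\mathbf e_i$ and $pv=\beta_r(x-y-sr\mathbf e_i)\,e$. On the other two sides, take $e=0$ and $pv=\mp(x^i-y^i)b/r$. The continuity equation holds on every side, and $|v-e|\le C\sqrt\delta\,r$. In $\int p\,e\,dt$ the two translations of the bump cancel, leaving exactly $b^i\mathbf e_i$. Therefore (9) gives

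$$\ell(b^i\mathbf e_i)\le C\big(1+N(\sqrt\delta+r)\big).$$

Sum over $i$, and repeat the argument for $-a$. This proves (11).

*Step 4: decomposition in a chart.* Suppose $X^i=\partial_j\psi^{ij}$, where $\psi$ is antisymmetric, supported in $\frac12B$, and its Euclidean Laplacian lies in $\mathcal H^1$. Put $r=c_0/\lambda$ with a small constant $c_0$. We show that

$$X-\beta_r*X=\sum c_ka_k\ \text{ in }L^1,\qquad\sum|c_k|\le C\|\Delta\psi\|_{\mathcal H^1}, \tag{12}$$

where the $a_k$ are eddies in $B$ of radii at most $1/\lambda$.

Let $E$ be the fundamental solution of the Euclidean Laplacian, and set $E_r=E-\beta_r*E$. Then $\psi-\beta_r*\psi=E_r*\Delta\psi$. By the mean value property, $E_r$ vanishes for $|x|>5r$. Moreover $\|E_r\|_1\le Cr^2$ and $|\nabla^lE_r|\le C|x|^{2-n-l}$ for $l=1,2,3$. The Calderón–Zygmund inequality gives $\|\nabla^2(E_r*\alpha)\|_{2n}\le C\|\alpha\|_{2n}$.

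By (H2), it suffices to decompose $E_r*\alpha$ for a single atom $\alpha$, supported in a ball $B(y,s)$.

If $s\ge r$, use a partition of unity at scale $r$. There are $O((s/r)^n)$ pieces. Since $E_r$ has range $5r$, each piece is the stream function of an eddy times a coefficient $O((r/s)^n)$.

If $s<r$, the function $E_r*\alpha$ is supported in $B(y,6r)$. The zero mean of $\alpha$ gives

$$|\nabla^l(E_r*\alpha)(x)|\le Cs\,(s+|x-y|)^{1-n-l}.$$

This holds everywhere for $l=0,1$, and outside $B(y,2s)$ for $l=2$. Use a dyadic partition of unity about $y$, with the Calderón–Zygmund bound for the central piece. It yields eddies of radii $O(2^js)$, all $O(r)$, with coefficients $O(2^{-j})$.

In both cases the coefficients have bounded sum. Finally, multiply all the stream functions by a fixed cutoff supported in $\frac34B$ and equal to one on $\frac23B$. This leaves their sum unchanged and alters the bounds by a constant factor. So (12) holds. Combining (10)–(12), we get

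$$|\langle A,X\rangle|\le C(\lambda+N)\|X\|_1+C\big(\delta^{-1}+N(\sqrt\delta+\lambda^{-1})\big)\|\Delta\psi\|_{\mathcal H^1}. \tag{13}$$

*Step 5: topology.* Given a smooth closed curve $\gamma$, let $\rho_t\mu$ be the law of $\exp_{\gamma(t)}Z$, where $Z$ has density $\beta_r$ in a parallel frame. This is a loop because $\beta$ is radial. On its support, its velocity $v$ is within $O(r)$ of a gradient. Regularize and project as in Step 1. The resulting cycle has a pumped current within $O(r)$ in $L^1$ of $\int\rho v\,dt$, which tends weakly to $\gamma$ as $r\to0$.

Hence there are finitely many fixed cycles whose currents $Q_l$ represent a basis of $H_1(\mathcal M;\mathbb R)$. Applying (8) to them and to their reversals gives $|\langle A,Q_l\rangle|\le C\lambda$.

Given a divergence-free $J$, choose $|c_l|\le C\|J\|_1$ so that $J'=J-\sum c_lQ_l$ is null-homologous. Then $\iota_{J'}\mu=d\sigma$, where $\sigma$ is obtained from $J'$ by an operator of order $-1$. In particular $\|\sigma\|_1\le C\|J\|_1$. By the Hodge representation of $J$ and (H1), the derivatives of $\sigma$ up to order two have Hardy norm at most $C[J]_1$.

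Take a partition of unity $\{\chi\}$ subordinate to the balls $\frac12B$. It splits $J'$ into the currents $d(\chi\sigma)$. Each has the form treated in Step 4, with $\|X\|_1\le C\|J\|_1$ and $\|\Delta\psi\|_{\mathcal H^1}\le C[J]_1$. Summing (13) and taking the supremum over $J$ gives

$$N\le C\delta^{-1}+CN(\sqrt\delta+\lambda^{-1}).$$

Choose $\delta$ small and $\lambda_0$ large to absorb the last term. ∎

*Proof of the upper bounds in Theorem 1.* As in [1], scalar and vector potentials serve as Lagrange multipliers. Call a smooth pair $(A,V)$ *admissible* if every cycle satisfies $\langle A,Q\rangle\le K+\iint V\rho$. We first show that

$$\mathcal K(\bar\rho,J)\le\sup_{(A,V)\text{ admissible}}\Big(\langle A,J\rangle-\int V\bar\rho\Big), \tag{14}$$

and that the same holds for $\mathcal K(J)$ with $V$ restricted to constants.

Let $k<\infty$ be the supremum. Fix finitely many smooth test fields. Associate with each cycle the corresponding moments of its time-averaged density and current, together with any number at least $K/T$. The moments of $(\bar\rho,J)$, together with $k$, lie in the closed convex hull of these points. Otherwise there would be a separating hyperplane, which can be taken non-vertical because $K\ge0$. It would give an admissible pair with value greater than $k$.

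A finite mixture of cycles is approximated by a single cycle based at equilibrium: repeat each constituent many times, and connect them by fixed paths. Use countable uniformly dense families of test fields, together with the mass bound $\|Q/T\|_1^2\le4K/T$. We obtain cycles $\Gamma_l$ whose averages converge weakly to $(\bar\rho,J)$, with cost rates at most $k+o(1)$.

Run these cycles in succession. Repeat $\Gamma_l$ so often that the earlier blocks, and one period of $\Gamma_{l+1}$, are negligible. This proves (14). Omitting the density moments proves the version for $\mathcal K(J)$.

For an admissible pair, stationary cycles show that $H(\rho)=\frac14I(\rho)+\int V\rho$ is nonnegative. Optimizing the speed along a cycle then gives

$$\langle A,Q\rangle\le\int\sqrt{H(\rho)}\,|\nabla S|_\rho\,dt. \tag{15}$$

If $V$ is constant, then $V\ge0$ and the Proposition applies with $\lambda=\lambda_0+\sqrt V$. Thus

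$$\langle A,J\rangle-V\le C[J]_1+C\sqrt V\,\|J\|_1-V\le C\big([J]_1+\|J\|_1^2\big),$$

which completes (4).

Now let $n=2$ and let $V$ be arbitrary. Since $H\ge0$, the ground state $e^w$ of $-\Delta+V$ has nonnegative energy. Hence $V=\Delta w+W$ with $W\ge|\nabla w|^2$, and

$$\Big|\int\rho\,\Delta w\Big|\le\tfrac12I(\rho)+\tfrac12\int W\rho .$$

With $L^2=\int W$, it follows that

$$H(\rho)\le I(\rho)+2L^2\|\rho\|_\infty,\qquad\int V\bar\rho\ge\tfrac12L^2\min\bar\rho-\tfrac12I(\bar\rho).$$

By (15), the form $A/(1+2L)$ satisfies (8) with $\lambda=\lambda_0$. Therefore $\langle A,J\rangle\le C(1+L)[J]_1$. Insert these bounds into (14) and maximize over $L$ to obtain (5). ∎

Theorem 1 has several consequences. First, the unrestricted stationary control $u=J$ sustains a smooth current at the rate $\frac14\|J\|_2^2$. A pump sustaining $\epsilon J$ pays a rate of order $\epsilon$. Slow operation therefore cannot make pumping cheap: every cycle has $K\ge C^{-1}[Q]_1$, whatever its duration.

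Second, some bounded currents cannot be pumped at any finite cost rate. On the uniform square torus, the shear $J=\operatorname{sign}(\sin x^2)\,\mathbf e_1$ has a singular measure as its vorticity, so $\mathcal K(J)=\infty$. After mollification at a small scale $r$, the maximal function of the vorticity is comparable to $1/(r+\text{distance to the layers})$ near the layers. The cost rate is then of order $\log(1/r)$.

Third, the cost-of-dynamics of [1] acquires a threshold. Let $\|A\|_*$ be the supremum of $\langle A,J\rangle/[J]_1$ over divergence-free $J$. This gauge-invariant seminorm is of the $\mathrm{BMO}^{-1}$ type that also governs form-boundedness of drifts [15]. If $\|A\|_*\le C^{-1}$, no cycle has $\langle A,Q\rangle>K$. If $\|A\|_*>C$, some cycle does, by (15) and the Proposition. Such a cycle must depend on time, although all the data are stationary.

Finally, any other smooth control metric is comparable to $g$. So (4) also holds, with different constants, when the control and noise metrics are not proportional.

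We turn to fluxes over non-contractible cycles. In low dimensions their price has a lower bound that does not depend on the system.

**Theorem 2.** *Take any smooth metric and equilibrium measure, and any cycle, in one of the following settings.*

*(a) $\mathcal M$ is a circle, and $\nu$ is the mean number of turns per period.*

*(b) $\mathcal M$ is a compact connected planar domain with smooth reflecting boundary, and $\nu$ is the mean number of turns per period around a chosen hole.*

*(c) $\mathcal M$ is a closed oriented surface, and $Q$ has homology class $\nu\gamma$, where $\gamma$ is a nonzero integer class.*

*Then*

$$K\ge\tfrac12\sqrt{\Sigma\mathcal F}\ge\pi|\nu|. \tag{16}$$

*In each setting some system attains equality with $\nu\ne0$. On $S^1\times S^2$, no positive lower bound on the cost per turn holds for all metrics.*

*Proof.* Equation (3) remains valid with a reflecting boundary, and it gives the first inequality. For the second, we find a closed form $\omega$ with $|\langle\omega,Q\rangle|=|\nu|$ such that every smooth complex function $\Psi$ satisfies

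$$2\pi\,|\langle\omega,\operatorname{Im}\bar\Psi\,d\Psi\rangle|\le\|d\Psi\|_2^2. \tag{17}$$

Then (6) gives $2\pi\theta|\nu|\le\frac14\mathcal F+\theta^2\Sigma$, and optimizing over $\theta$ gives (16).

On a circle of length at most one, with coordinate $s$, Fourier series show that

$$2\pi\Big|\oint\operatorname{Im}\bar\Psi\Psi_s\,ds\Big|\le\oint|\Psi_s|^2ds. \tag{18}$$

In case (a), let $x$ be arclength and take $\omega=ds=Z^{-1}e^Udx$, with total period one. The two sides of (17) are then $Z^{-1}$ times those of (18).

In two dimensions we adapt the coarea method used for Wente's inequality [16]. Suppose $\psi$ is real-valued or circle-valued and $\omega=e^U{*d\psi}$ is closed. Parametrize the regular level curves of $\psi$ by $ds=\omega$. Along them,

$$\omega\cdot\operatorname{Im}\bar\Psi\,d\Psi=|\omega|^2\operatorname{Im}\bar\Psi\Psi_s,\qquad|d\Psi|^2\ge|\omega|^2|\Psi_s|^2,\qquad d\mu=|\omega|^{-2}ds\,d\psi .$$

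So (17) follows from (18), provided almost every level set consists of closed curves whose $\omega$-periods are at most one.

In case (b), minimize $\int e^U|d\psi|^2d\mathrm{vol}$ with $\psi=0$ on the outer boundary, $\psi=1$ on the boundary of the chosen hole, and a free constant on every other boundary component. Then $\omega$ is closed. Its period is zero around the other holes and nonzero around the chosen one. Rescale $\psi$ to make that period one, so that $\langle\omega,Q\rangle=\nu$. Almost every level set is a union of simple closed curves in the interior. By the Jordan theorem, their periods have modulus at most one.

In case (c), minimize the same energy over maps $\psi:\mathcal M\to\mathbb R/\mathbb Z$ in the homotopy class Poincaré dual to $\gamma$. Every regular level set, oriented by $\omega$, represents $\pm\gamma$. Its components have positive periods, and these sum to $|\int_\gamma\omega|$. Rescale $\psi$ so that the sum is one. Each period is then at most one, and $|\langle\omega,Q\rangle|=|\nu|$.

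The examples come from the Schrödinger equation. Let $\chi$ be a complex eigenfunction with $-\Delta\chi=E\chi$, $E>0$ and $\|\chi\|_2=1$. Put

$$\Psi=\sqrt{1-s}+\sqrt s\,\chi\,e^{-iEt},\qquad s\|\chi\|_\infty^2<1-s. \tag{19}$$

This solves $i\partial_t\Psi=-\Delta\Psi$ and has positive real part. Hence $\rho=|\Psi|^2$ and the single-valued function $S=2\arg\Psi$ solve (2). The resulting cycle has

$$K/T=sE,\qquad Q/T=2s\operatorname{Im}\bar\chi\nabla\chi. \tag{20}$$

Take $\chi=e^{ix}$ on the uniform circle of length $2\pi$, or on its product with an interval or another circle. Then $K=\pi\nu$, which gives equality in all three settings.

For the last assertion, take $\mathbb R\times S^2$ with a sphere of radius $R$. Divide by the translation $x\mapsto x+2\pi$ combined with the rotation of the longitude $\vartheta$ by $2\pi/R$. The quotient is diffeomorphic to $S^1\times S^2$. With uniform $\mu$, the function $e^{i(x/R-\vartheta)}\cos(\text{latitude})$ is an eigenfunction with $E=3/R^2$. By (20), the rate of turning is $s/(\pi R)$. A turn thus costs $3\pi/R$, which tends to zero as $R\to\infty$. ∎

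In the quantum notation $\hbar=2\kappa$ of [1], the cost-of-control per turn in Theorem 2 is at least $\pi\hbar$. The bound (16) can also be written $\Sigma(4K-\Sigma)\ge4\pi^2\nu^2$. A pump can therefore approach thermodynamic reversibility only if its cost-of-control per turn diverges.

Our last example is the flux problem on a uniform flat torus, including the particle on a circle. Let $k$ range over the nonzero wave vectors of the torus. The first Brillouin zone is $\mathcal B=\{a:2a\cdot k\le|k|^2\text{ for all }k\}$, and we put $\|J\|_{\mathcal B}=\max_{a\in\mathcal B}a\cdot J$.

**Theorem 3.** *For a constant current $J$ on a uniform flat torus, $\mathcal K(J)\ge\|J\|_{\mathcal B}$, with equality if $2\|J\|_{\mathcal B}<\min|k|^2$. On the uniform circle of length $2\pi$,*

$$\mathcal K(J)=\begin{cases}|J|/2,&|J|\le1,\\[2pt](1+J^2)/4,&|J|\ge1.\end{cases} \tag{21}$$

*The same statements hold if only the spatial mean of the current is prescribed.*

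*Proof.* Take $\Psi=\sqrt\rho\,e^{iS/2}$. At each time, the spatial mean of the current is $J_t=2\sum k|\hat\Psi_k|^2$, and $\|d\Psi\|_2^2=\sum|k|^2|\hat\Psi_k|^2$. Hence $a\cdot J_t\le\|d\Psi\|_2^2$ for all $a\in\mathcal B$. Averaging in time and using (3) gives the lower bound.

By linear programming duality, there are finitely many $s_k\ge0$ with $J=2\sum s_kk$ and $\|J\|_{\mathcal B}=\sum s_k|k|^2$. Under the stated condition, $s=\sum s_k<1/2$. For $J\ne0$, run the wave (19) with $\chi=e^{ik\cdot x}$ for the fraction $s_k/s$ of the time. By (20), this attains the bound. On the circle it settles the case $|J|<1$.

On the circle, put $Z=\int\rho^{-1}$. Since $\int S'=0$, the Cauchy–Schwarz inequality gives

$$|S'|_\rho^2=J_t^2+|S'-J_t|_\rho^2\ge J_t^2(1+1/Z).$$

We also need the known inequality $I(\rho)+1/Z\ge1$ [17]. To verify it, let $\vartheta'=1/(2Z\rho)$. The function $\sqrt\rho\,e^{i\vartheta}$ is antiperiodic, so its Dirichlet integral $\frac14(I(\rho)+1/Z)$ is at least $\frac14$.

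Together these give $\|\Psi'\|_2^2\ge(1+J_t^2)/4$ whenever $|J_t|\ge1$. Thus $\|\Psi'\|_2^2$ is always at least the right side of (21) evaluated at $J_t$. That function is convex, so Jensen's inequality gives the lower bound.

For $|J|\ge1$, move the profile (19), with $\chi=e^{ix}$, at speed $c=J/(2s)$. Its mean current is $J$. A direct computation gives $I(\rho)=2s$ and $|S'|_\rho^2=2sc^2$. The cost rate $s(1+c^2)/2$ tends to $(1+J^2)/4$ as $s\uparrow1/2$. Concatenating these cycles, as in the proof of (14), completes the proof. ∎

Travelling potentials are a classical way to produce drift [18], and Theorem 3 identifies ones that are optimal among all protocols. On the circle, for $0<J<1$, an optimal potential is $\varphi=2\log|\Psi|+2\arg\Psi$, with $\Psi$ given by (19) and $s=J/2$. Its speed is fixed by the noise, and only its shape responds to the required flux. At $J=1$ the density develops a node, and larger fluxes are obtained by carrying that profile faster. The surcharge over the unrestricted rate $J^2/4$ then stays equal to $1/4$.

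All the results concern equilibrium background dynamics and potentials that do not use measurements of the trajectory. The constants in Theorem 1 are not claimed to be sharp. In dimensions $n\ge3$ the mean density has been left free, and the problem with both density and current prescribed remains open there.

**References**

[1] V. Y. Chernyak, M. Chertkov, J. Bierkens and H. J. Kappen, *Stochastic optimal control as non-equilibrium statistical mechanics: calculus of variations over density and current*, arXiv:1306.6572.

[2] J. Bierkens, V. Y. Chernyak, M. Chertkov and H. J. Kappen, *Linear PDEs and eigenvalue problems corresponding to ergodic stochastic optimization problems on compact manifolds*, arXiv:1303.0126.

[3] J. M. R. Parrondo, Phys. Rev. E **57**, 7297 (1998).

[4] S. Rahav, J. Horowitz and C. Jarzynski, Phys. Rev. Lett. **101**, 140602 (2008).

[5] V. Y. Chernyak and N. A. Sinitsyn, Phys. Rev. Lett. **101**, 160601 (2008).

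[6] O. Raz, Y. Subaşı and C. Jarzynski, Phys. Rev. X **6**, 021022 (2016).

[7] D. M. Busiello, C. Jarzynski and O. Raz, New J. Phys. **20**, 093015 (2018).

[8] J. van der Meer and A. Dechant, *Near-optimality of conservative driving in discrete systems*, arXiv:2602.18321.

[9] W. C. Wareham and D. A. Sivak, *Optimal control of periodic nonequilibrium mechanochemical systems via automatic differentiation*, arXiv:2609.03217.

[10] Y. Chen, T. T. Georgiou and M. Pavon, J. Optim. Theory Appl. **169**, 671 (2016).

[11] D. Goldberg, Duke Math. J. **46**, 27 (1979); M. Taylor, J. Geom. Anal. **19**, 137 (2009).

[12] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Chapter III.

[13] R. Coifman, P.-L. Lions, Y. Meyer and S. Semmes, J. Math. Pures Appl. **72**, 247 (1993).

[14] F. Guerra and L. M. Morato, Phys. Rev. D **27**, 1774 (1983).

[15] V. G. Maz'ya and I. E. Verbitsky, Comm. Pure Appl. Math. **59**, 1286 (2006).

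[16] F. Bethuel and J.-M. Ghidaglia, J. Math. Pures Appl. **72**, 441 (1993); P. Topping, Comment. Math. Helv. **72**, 316 (1997).

[17] P. Exner, E. M. Harrell and M. Loss, Oper. Theory Adv. Appl. **108**, 47 (1999).

[18] K. M. Jansons and G. D. Lythe, Phys. Rev. Lett. **81**, 3136 (1998).
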